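\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Global Stabilization of a Tandem Multi-Loop Thermosyphon System from One End Loop with Unknown System Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tandem of $N$ laterally coupled thermosyphon loops obeys $3N$ Lorenz-type equations, and the existing stabilizing designs place a controller in every loop. We prove that one actuator and one flow sensor, both in an end loop, are enough. A single switching controller makes the origin globally asymptotically stable for every $N$, all positive Rayleigh numbers and all positive linear couplings, however weak. The controller knows neither the parameters nor $N$. It requires exact measurements and an input without a prescribed bound. The main step shows that a damped oscillation in any one loop brings a bounded set of states of any thermally connected network arbitrarily close to rest. For such networks, global and locally exponential stabilization from one loop is possible exactly when the linearization is stabilizable. For known tandems with parameters in a fixed compact range, an input of amplitude $e^{O(N)}$ stops all flows in finite time, and exponential amplitude is necessary in the worst case.
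\end{abstract}

\section{Introduction}\label{sec:intro}
In a large interconnected nonlinear system, most subsystems may be out of reach of sensors and actuators, and their parameters may be unknown. A basic question is how many of them must be controlled to stabilize the whole. The question is hardest when every subsystem is chaotic and the coupling is weak, since each one then sustains its own instability and barely responds to its neighbors.

We answer it for coupled thermosyphon loops. Loop $i$ has a flow rate $x_i$ and horizontal and vertical temperature modes $y_i,z_i$. With a scalar input $u$ acting in loop $1$ only, the equations are
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x=p\,(y-Mx),\\
\dot y=(R-z)\circ x-y+u\,e_1,\\
\dot z=x\circ y-Tz.
\end{cases}
\end{equation}
Here $X=(x,y,z)\in\mathbb R^{3N}$, the symbol $\circ$ is the entrywise product, $e_1$ is the first unit vector, $p>0$, and $R$ is the vector of Rayleigh numbers $R_i>0$. Momentum and heat are exchanged through
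\[
(Mx)_i=x_i+\sum_{j\ne i}\gamma_{ij}(x_i-x_j),\qquad
(Tz)_i=z_i+\sum_{j\ne i}\eta_{ij}(z_i-z_j),
\]
where $\gamma_{ij}=\gamma_{ji}\ge0$ and $\eta_{ij}=\eta_{ji}\ge0$. The positive $\gamma_{ij}$ are the edges of the \emph{momentum graph}, and the positive $\eta_{ij}$ are those of the \emph{thermal graph}. The network is a \emph{tandem} if both graphs are the path $1,2,\ldots,N$. In that case we write $\gamma_i=\gamma_{i,i+1}$ and $\eta_i=\eta_{i,i+1}$.

Feedback control of a single chaotic loop was demonstrated in \cite{WSB}, and the two-loop model comes from \cite{EKM}. The decentralized law $u_i=-k_iy_i$, with an input in each loop, has been analyzed for two, three and four loops \cite{WBJS,DW25,DW24}. Dey and Wu \cite{DW} treat tandems of any length with uniform couplings $\gamma,\eta$. Under the condition $\gamma(\max R_i/\min R_i-1)<1$, they obtain global stability for large gains, and they adapt the gains when the parameters are unknown. This design cannot omit any strongly heated loop (Proposition~\ref{prop:all}). In one experiment of \cite{DW}, a single loop is made to follow a sinusoid while its neighbors remain chaotic. The present work starts by asking what a larger and faster oscillation does to those neighbors.

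General network theory does not settle the question. Global pinning by one controller \cite{CLL} assumes identical nodes and a coupling that is strong enough, or that can be increased adaptively. Sparse control of lattices through the linearization \cite{GCS} is local in the state. Recent global designs for unknown networks \cite{ZMNL} use a controller in each subsystem. Vibrational control \cite{Meerkov,BBM} is closer to our method. Fast parametric forcing suppresses chaos in one Lorenz system \cite{CHBK}, and vibrating selected edges stabilizes certain linear networks of stable nodes \cite{Nobili}. Forcing one site has also been observed to make a small chaotic electrochemical array periodic \cite{array}. We know of no earlier theorem that globally stabilizes \eqref{eq:sys} by one input for arbitrary $N$ and arbitrarily weak coupling.

Our mechanism rests on the identity
\[
x_1y_1=x_1(Mx)_1+\frac1{2p}\frac{d}{dt}x_1^2 .
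\]
A fast oscillation of $x_1$ therefore acts, on average, as a positive source in the $z_1$-equation. Conduction spreads this source through the network and lowers every effective Rayleigh number $R_i-z_i$. The resulting stratification is very uneven, but its reciprocal supplies the weights of a global Lyapunov function. If the oscillation dies out slowly, the flows decay before the stratification does. Thermal coupling, which plays no part in the gain bounds of \cite{DW}, thus carries the control to the other loops.

There are four results. First, one damped oscillation takes any bounded set of states of a thermally connected network arbitrarily close to the origin (Theorem~\ref{thm:burst}). It needs no measurement if $T_{11}\le4p$. Second, such a network is globally and locally exponentially stabilizable from loop $1$ if and only if a linear eigenvector condition holds (Theorem~\ref{thm:known}). The condition holds for every tandem, and for almost every $R$ when the momentum graph is connected. Third, and mainly, one fixed switching controller that reads only $x_1$ globally stabilizes every tandem (Theorem~\ref{thm:main}). Finally, for known tandems with uniformly bounded parameters, the worst-case input amplitude grows exponentially with $N$ and no faster (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Throughout, the couplings are linear and the measurements are exact.

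Section~\ref{sec:quench} analyzes the oscillating input, Section~\ref{sec:stab} constructs the controllers, and Section~\ref{sec:cost} estimates the amplitude. Section~\ref{sec:concl} concludes.

\section{Quenching the Multi-Loop System from a Single Loop}\label{sec:quench}
Norms are Euclidean, and inequalities between vectors are entrywise. Put $\hat R=R+\mathbf 1$, where $\mathbf 1=(1,\ldots,1)^\top$. Fix $\Lambda\ge2$ such that
\begin{equation}\label{eq:Lambda}
\Lambda^{-1}\le p\le\Lambda,\qquad R_i,\ M_{ii},\ T_{ii}\le\Lambda\quad(1\le i\le N).
\end{equation}
Then $I\preceq M,T\preceq2\Lambda I$. In this section, the positive constants $c,C$ depend only on $\Lambda$ and may change from line to line.

\subsection{Two Energy Estimates}
\begin{lemma}\label{lem:E}
Let $E=|x|^2/p+|y|^2+|z-\hat R|^2$, $\kappa=\min(2p,1)$ and $\Gamma=\hat R^\top T\hat R$. Along \eqref{eq:sys},
\[
\dot E\le-\kappa E+\Gamma+u^2 .
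\]
\end{lemma}
\begin{proof}
The terms containing $x_iy_i$ cancel, which leaves
\[
\dot E=-2x^\top Mx-2|y|^2+2y_1u-2(z-\hat R)^\top Tz .
\]
Now use $2y_1u\le y_1^2+u^2$ and $2(z-\hat R)^\top Tz\ge(z-\hat R)^\top T(z-\hat R)-\Gamma$.
\end{proof}
In particular, no feedback of linear growth can cause a finite escape time.

The next lemma allows very uneven weights in the thermal energy. It is a discrete form of the relative entropy computation for positive linear evolutions \cite{MMP}.

\begin{lemma}\label{lem:weights}
If $\rho>0$ and $T\rho\ge0$, then for every $\theta\in\mathbb R^N$,
\[
\sum_i\frac{\theta_i(T\theta)_i}{\rho_i}\ge\frac12\sum_i\frac{\theta_i^2}{\rho_i}.
\]
\end{lemma}
\begin{proof}
With $\varphi_i=\theta_i/\rho_i$, the left side equals
\[
\frac12\sum_i\big(\rho_i+(T\rho)_i\big)\varphi_i^2+\frac12\sum_{i<j}\eta_{ij}(\rho_i+\rho_j)(\varphi_i-\varphi_j)^2 .\qedhere
\]
\end{proof}

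\subsection{The Effect of a Damped Oscillation}
A \emph{burst} with parameters $(a,\lambda,\omega,q,\tau)$ is the input
\begin{equation}\label{eq:burst}
u=\ddot v+\dot v+q\,v^2x_1,\qquad v(t)=\sqrt2\,a\,e^{-\lambda t}\cos\omega t,\qquad 0\le t\le\tau .
\end{equation}
For $q=0$ it is an open-loop damped sinusoid. If the thermal graph is connected, then $T$ is an irreducible nonsingular $M$-matrix, so
\[
g=T^{-1}e_1>0,\qquad g_*=\min_ig_i>0 .
\]
The first row of $Tg=e_1$ also gives $g_1\ge1/T_{11}$.

\begin{theorem}\label{thm:burst}
Suppose the thermal graph is connected. Take $q=p$; if $T_{11}\le4p$, one may instead take $q=0$. There are $L_0$ and $C$, depending only on $\Lambda$, with the following property. For every $L\ge\max(L_0,1/g_*)$ there is a burst of duration $\tau\le C\log L$ such that
\[
|X(0)|\le L\quad\Longrightarrow\quad |X(\tau)|<1/L\quad\text{and}\quad\max_{[0,\tau]}|u|\le L^C .
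\]
\end{theorem}

\begin{proof}
\emph{Step 1: removing the large oscillation.} Define $(\xi,\psi,\zeta)$ by
\begin{equation}\label{eq:change}
x=\xi+pv\,e_1,\qquad y=\psi+\dot v\,e_1,\qquad z=\zeta+\Big(v\xi_1+\frac p2v^2\Big)e_1 .
\end{equation}
Substituting \eqref{eq:burst} and \eqref{eq:change} into \eqref{eq:sys} gives the exact equations
\begin{equation}\label{eq:exact}
\begin{aligned}
\dot\xi&=p(\psi-M\xi)-p^2v\,Me_1,\\
\dot\psi&=(R-\zeta)\circ\xi-\psi+\Big[v\big(p(R_1-\zeta_1)-\xi_1^2\big)+\big(q-\tfrac{3p}2\big)v^2\xi_1+p\big(q-\tfrac p2\big)v^3\Big]e_1,\\
\dot\zeta&=\xi\circ\psi-T\zeta+v\big[p(M\xi)_1e_1-\xi_1Te_1\big]+v^2\big[p^2M_{11}e_1-\tfrac p2Te_1\big].
\end{aligned}
\end{equation}
No derivative of $v$ remains, so the right sides have bounds independent of $\omega$.

\emph{Step 2: the induced stratification.} Set
\[
\lambda=\frac{\min(p,1)}{28},\qquad b(t)=ae^{-\lambda t},\qquad h=p(pM_{11}-\lambda)(T-2\lambda I)^{-1}e_1 .
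\]
The matrix $T-2\lambda I$ is also a nonsingular $M$-matrix, so the resolvent identity gives $(T-2\lambda I)^{-1}e_1\ge g$. Hence
\begin{equation}\label{eq:h}
h_i\ge c/L,\qquad |h|\le C,\qquad Th\ge0,\qquad h_1\ge p(pM_{11}-\lambda)/T_{11}.
\end{equation}
Define
\[
\rho=\mathbf 1+b^2h,\qquad \theta=\zeta-b^2\Big(h-\frac p2e_1\Big),\qquad \mu=\frac{(p-q)b^2}{\rho_1}.
\]
Then $\rho\ge\mathbf 1$, $T\rho\ge0$ and $0\le-\dot\rho\le2\lambda\rho$. If $q=p$, then $\mu=0$. If $q=0$ and $T_{11}\le4p$, then $\mu\le p/h_1\le4/(M_{11}-1/28)$. In both cases,
\begin{equation}\label{eq:mu}
0\le\mu\le6,\qquad \mu(M_{11}-1)\le4,\qquad 0\le-\dot\mu\le2\lambda\mu .
\end{equation}
We have $v^2=b^2+b^2\cos2\omega t$, while $v$ and $v^3$ contain only the harmonics $\cos\omega t$ and $\cos3\omega t$. By \eqref{eq:exact} and the choice of $h$, the vector $Z=(\xi,\psi,\theta)$ satisfies
\begin{equation}\label{eq:Z}
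\dot Z=
\begin{pmatrix}
p(\psi-M\xi)\\
(\hat R-\rho-\theta)\circ\xi-\psi-\mu\rho_1\xi_1e_1\\
\xi\circ\psi-T\theta
\end{pmatrix}
+\sum_{k=1}^3f_k(b,Z)\cos k\omega t .
\end{equation}
The $f_k$ are polynomial maps independent of $\omega$. They and their first derivatives are bounded by $C(1+b+|Z|)^3$.

\emph{Step 3: a Lyapunov function.} Let
\[
W=\frac{|\xi|^2+\mu\xi_1^2}{p}+\sum_i\frac{\psi_i^2+\theta_i^2}{\rho_i},\qquad G_k=\nabla_ZW\cdot f_k .
\]
Along \eqref{eq:Z} we have $\dot W=\mathcal D+\sum_kG_k\cos k\omega t$. The cubic terms cancel in $\mathcal D$, and
\[
\begin{aligned}
\mathcal D={}&-2\xi^\top M\xi-2\mu\xi_1(M\xi)_1+\frac{\dot\mu}{p}\xi_1^2+2\sum_i\frac{\hat R_i\xi_i\psi_i}{\rho_i}\\
&-2\sum_i\frac{\psi_i^2+\theta_i(T\theta)_i}{\rho_i}-\sum_i\frac{\dot\rho_i}{\rho_i^2}(\psi_i^2+\theta_i^2).
\end{aligned}
\]
On each momentum edge at loop $1$, use $(\xi_1-\xi_j)^2+\mu\xi_1(\xi_1-\xi_j)\ge-\mu^2\xi_1^2/4$. Together with \eqref{eq:mu}, this gives
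\[
\xi^\top M\xi+\mu\xi_1(M\xi)_1\ge|\xi|^2+\mu\Big(1-\frac{\mu(M_{11}-1)}4\Big)\xi_1^2\ge\frac{|\xi|^2+\mu\xi_1^2}7 .
\]
By Lemma~\ref{lem:weights}, the second line of $\mathcal D$ is at most $-(1-2\lambda)\sum_i(\psi_i^2+\theta_i^2)/\rho_i$. Young's inequality bounds the sum containing $\hat R_i$. With $D=(\Lambda+1)\sqrt p$, we obtain
\begin{equation}\label{eq:D}
\mathcal D\le\Big(-8\lambda+\frac{D}{\sqrt{\min_i\rho_i}}\Big)W .
\end{equation}

\emph{Step 4: amplitude and duration.} Take $a=L^{5+3D/(2\lambda)}$, and define $t_1<\tau$ by $b(t_1)=L$ and $b(\tau)=L^{-2}$. Then $1\le\tau\le C\log L$. On $[0,t_1]$ we have $\min_i\rho_i\ge cL$ by \eqref{eq:h}. So for large $L_0$, inequality \eqref{eq:D} gives $\mathcal D\le\alpha(t)W$, where $\alpha=-4\lambda$ on $[0,t_1]$ and $\alpha=D$ on $(t_1,\tau]$. The function $\Phi(t)=\exp\int_0^t\alpha$ satisfies
\[
\Phi(\tau)=(L/a)^4L^{3D/\lambda},\qquad L^{-C}\le\Phi\le1\quad\text{on }[0,\tau].
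\]
Since $v(0)=\sqrt2a$, $\dot v(0)=-\lambda v(0)$ and $|X(0)|\le a$, we have $|\xi(0)|+|\psi(0)|\le Ca$ and $|\theta(0)|\le Ca^2$. Also $\rho_i(0)\ge ca^2/L$. Therefore
\begin{equation}\label{eq:W0}
W(0)\le W_0:=Ca^2L,\qquad \Phi(\tau)W_0\le CL^{-5}.
\end{equation}

\emph{Step 5: frequency.} Integrating the differential inequality for $W$ gives
\[
W(t)\le\Phi(t)W_0+\Phi(t)\sum_{k=1}^3\int_0^t\frac{G_k}{\Phi}\cos k\omega s\,ds .
\]
As long as $t\le\tau$ and $W\le W_0+1$, we have $|Z|^2\le Ca^2W\le L^C$, and then $|\dot Z|\le L^C$ by \eqref{eq:Z}. Thus $G_k/\Phi$, as a function of time, has supremum and Lipschitz constant at most $L^C$, uniformly in $\omega$. One integration by parts yields
\[
W(t)\le\Phi(t)W_0+L^{C_1}/\omega,
\]
where $C_1$ depends only on $\Lambda$. Let $\omega$ be the smallest integer multiple of $2\pi/\tau$ that is at least $L^{C_1+5}$. Then $W$ cannot reach $W_0+1$, so the estimate holds on all of $[0,\tau]$. By \eqref{eq:W0}, $W(\tau)\le CL^{-5}$.

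At time $\tau$ we have $\rho_i\le C$, $v=\sqrt2L^{-2}$ and $\dot v=-\lambda v$. Reversing the changes of variables gives $|X(\tau)|\le CL^{-2}$, which is less than $1/L$ for large $L_0$. Finally, $|u|\le C\omega^2a+Ca^2|x_1|\le L^C$.
\end{proof}

Loop $1$ may be any loop of the network in this theorem, and the momentum graph is arbitrary.

\section{Global Stabilization with One Actuator}\label{sec:stab}
Constants in this section may depend on the network. With $w=(x,y)$, the first two equations of \eqref{eq:sys} read
\begin{equation}\label{eq:w}
\dot w=Aw+Bu-\begin{pmatrix}0\\z\circ x\end{pmatrix},\qquad
A=\begin{pmatrix}-pM&pI\\ \diag R&-I\end{pmatrix},\qquad B=\begin{pmatrix}0\\e_1\end{pmatrix}.
\end{equation}

\subsection{The Linearized System}
We first note that the proportional design cannot be made sparse.

\begin{proposition}\label{prop:all}
Add terms $-k_iy_i$, with arbitrary constant gains, to the $y_i$-equations of the unforced system. If $k_j=0$ for some loop with $R_j>M_{jj}$, then the origin is unstable.
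\end{proposition}
\begin{proof}
The linearized $w$-equation has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its spectral abscissa is at least that of any principal submatrix. The submatrix for $(x_j,y_j)$ has determinant $p(M_{jj}-R_j)<0$, and hence a positive eigenvalue.
\end{proof}

For general feedback in loop $1$, put $Q(s)=(s+1)(sI/p+M)-\diag R$ and consider the condition
\begin{equation}\tag{H}\label{eq:H}
s\ge0,\quad Q(s)\phi=0,\quad \phi_1=0\qquad\Longrightarrow\qquad\phi=0 .
\end{equation}

\begin{lemma}\label{lem:lin}
Condition \eqref{eq:H} is equivalent to stabilizability of $(A,B)$, and also to detectability of $A$ from $x_1$. For every tandem, $(A,B)$ is controllable and $A$ is observable from $x_1$. The same holds for almost every $R\in(0,\infty)^N$ when $p$ and $M$ are fixed and the momentum graph is connected.
\end{lemma}
\begin{proof}
The right and left eigenvectors of $A$ with eigenvalue $s$ are, respectively,
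\[
\big(\phi,\ (sI/p+M)\phi\big)\quad\text{and}\quad\big((s+1)\phi/p,\ \phi\big),\qquad\text{where }Q(s)\phi=0,\ \phi\ne0 .
\]
The equation $\phi^*Q(s)\phi=0$ has the form $(s+1)(s+c_1)=c_2$ with $c_1,c_2>0$. So $s$ is real, $s\ne-1$, and $\phi$ may be taken real. The first assertion is now the Hautus test \cite{Sontag}.

For a tandem, $Q(s)$ is tridiagonal with nonzero entries next to the diagonal. Its rows show successively that $\phi_1=0$ forces $\phi=0$, for every eigenvalue $s$.

For a connected momentum graph, suppose $Q(s)\phi=0$, $|\phi|=1$ and $\phi_1=0$. Let $\mathcal S$ be the support of $\phi$, and choose $j\notin\mathcal S$ adjacent to $\mathcal S$. Row $j$ gives the nontrivial linear constraint $\sum_{i\in\mathcal S}\gamma_{ji}\phi_i=0$. The rows in $\mathcal S$ give
\[
R_i=(s+1)\big(s/p+(M\phi)_i/\phi_i\big),\qquad i\in\mathcal S .
\]
The admissible pairs $(s,\phi)$ form a manifold of dimension $|\mathcal S|-1$, or the empty set. Hence $(R_i)_{i\in\mathcal S}$ lies in a null subset of $\mathbb R^{\mathcal S}$. There are finitely many pairs $(\mathcal S,j)$.
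\end{proof}

\subsection{Networks with Known Parameters}
\begin{theorem}\label{thm:known}
Suppose the thermal graph is connected. If \eqref{eq:H} holds, there is a switched state feedback for \eqref{eq:sys} under which every solution tends to zero and, for some $C,\nu,r>0$,
\begin{equation}\label{eq:les}
|X(t)|\le Ce^{-\nu t}|X(0)|\qquad\text{whenever }|X(0)|<r .
\end{equation}
If \eqref{eq:H} fails, no choice of inputs achieves \eqref{eq:les}.
\end{theorem}
\begin{proof}
Assume \eqref{eq:H} and choose $K$ with $A+BK$ Hurwitz. Since $-T$ is Hurwitz too, $u=Kw$ gives \eqref{eq:les} in some ball. Take $L$ in Theorem~\ref{thm:burst} so large that this ball contains $\{|X|<1/L\}$ and every unforced solution enters $\{|X|\le L\}$. The latter is possible by Lemma~\ref{lem:E}. If $|X(0)|<1/L$, use $u=Kw$ throughout. Otherwise keep $u=0$ until $|X|\le L$, apply the burst, and then use $u=Kw$.

If $(s,\phi)$ violates \eqref{eq:H}, then $\ell=(s+1)\phi^\top x/p+\phi^\top y$ obeys $\dot\ell=s\ell-\phi^\top(z\circ x)$ for every input. Under \eqref{eq:les},
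\[
\ell(0)=\int_0^\infty e^{-st}\phi^\top(z\circ x)\,dt=O(|X(0)|^2).
\]
This is impossible for a nonzero linear function of $X(0)$.
\end{proof}

Joining a global maneuver to a local feedback is a standard device; see, for example, \cite{PT}. Theorem~\ref{thm:burst} provides the maneuver.

\subsection{Unknown Parameters and an Unknown Number of Loops}
We now remove all knowledge of the plant. The idea of searching through a countable family of compensators is due to M{\aa}rtensson \cite{Mart}. Miller and Davison \cite{MD} obtained Lyapunov stability with switching adaptive control of linear plants. In our nonlinear setting, the search must also reach the basin of the compensator, and it must not stop while distant loops are still moving.

A \emph{candidate} consists of positive rational burst parameters, a positive rational $\nu$, and a linear compensator of any finite order with rational entries,
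\begin{equation}\label{eq:comp}
\dot\chi=A_c\chi+B_cx_1,\qquad u=K\chi .
\end{equation}
Fix a sequence $\pi_1,\pi_2,\ldots$ in which every candidate occurs infinitely often. The controller watches a signal $m(t)$, which is $|x_1(t)|$ for tandems.

\medskip\noindent\textbf{The controller.}
Apply $u=0$ on $[0,1]$ and record $\varepsilon=\min(1,\max_{[0,1]}m)$. If $\varepsilon=0$, keep $u=0$ forever. Otherwise put $\delta_n=\varepsilon^{1/(n+1)}$ for $n\ge0$, and run stages $n=1,2,\ldots$ as follows.
\begin{enumerate}
\item If $n>1/\varepsilon$, let $J_n$ be the integral of $u^2$ up to the present time. Pause with $u=0$ for a time $n+J_n$, and then apply the burst of $\pi_n$. If $n\le1/\varepsilon$, skip this step.
\item Call the present time $t_n$ and set $\chi(t_n)=0$. Using the data of $\pi_n$, apply \eqref{eq:comp} for as long as
\begin{equation}\label{eq:test}
m(t)+|\chi(t)|<\delta_ne^{-\nu(t-t_n)} .
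\end{equation}
When \eqref{eq:test} first fails, possibly at $t_n$, begin stage $n+1$.
\end{enumerate}
We set $\chi=0$ whenever no compensator is running. Nothing in this definition depends on $N,p,R,M$ or $T$.

\begin{theorem}\label{thm:main}
Assume one of the following:
\begin{itemize}
\item[(a)] the network is a tandem, with any $N\ge1$ and any positive parameters, and $m=|x_1|$;
\item[(b)] the thermal graph is connected, \eqref{eq:H} holds, and $m=|x|$ is measured in addition to $x_1$.
\end{itemize}
Then the controller above, started at time $0$, makes the origin of \eqref{eq:sys} globally asymptotically stable. More precisely, every solution exists for all $t\ge0$ and passes through finitely many stages, and $X,\chi,u$ tend to zero exponentially, with constants that may depend on the solution. Moreover,
\[
\sup_{t\ge0}\big(|X|+|\chi|+|u|\big)\longrightarrow0\qquad\text{as }X(0)\to0 .
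\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:E}, $E+|\chi|^2$ grows at most exponentially during each pause, burst or compensator run. A stage with $n>1/\varepsilon$ lasts at least $n$ time units. So solutions exist for all time.

\emph{Step 1: a successful candidate.} By Lemma~\ref{lem:lin}, an observer-based compensator of the form \eqref{eq:comp} stabilizes $\dot w=Aw+Bu$. Stability is an open condition, so its entries may be taken rational. The last term in \eqref{eq:w} has norm at most $|z||w|$. A quadratic Lyapunov function therefore gives $r>0$ and a rational $\nu>0$ such that, when this compensator starts from $\chi(t_0)=0$,
\begin{equation}\label{eq:good}
|w(t)|+|\chi(t)|\le Ce^{-\nu(t-t_0)}|w(t_0)|\qquad\text{as long as }|z|\le r .
\end{equation}
For any input, $T\succeq I$ implies
\begin{equation}\label{eq:z}
|z(t)|\le|z(t_0)|+\sup_{[t_0,t]}|w|^2 .
\end{equation}
By continuation, there is $r_0>0$ such that $|X(t_0)|<r_0$ implies
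\[
m(t)+|\chi(t)|\le\tfrac14e^{-\nu(t-t_0)}\qquad\text{for all }t\ge t_0 .
\]

Put $E_*=1+(\Gamma+1)/\kappa$. Apply Theorem~\ref{thm:burst} with $q=p$ and with $L\ge1/r_0$ so large that $E\le E_*$ implies $|X|\le L$. The burst maps the compact set $\{E\le E_*\}$ into the open ball $\{|X|<r_0\}$. By continuous dependence, so does a nearby burst with rational parameters. This burst, the compensator and $\nu$ form a candidate $\pi_*$.

\emph{Step 2: the search stops.} Suppose there are infinitely many stages. At the end of the pause in stage $n$, Lemma~\ref{lem:E} gives
\[
E\le\Gamma/\kappa+e^{-\kappa(n+J_n)}\big(E(0)+J_n\big).
\]
Since $Je^{-\kappa J}\le1/\kappa$, the right side is at most $E_*$ for all large $n$. Also $\delta_n>1/2$ for all large $n$. At any such stage with $\pi_n=\pi_*$, Step 1 shows that \eqref{eq:test} never fails. This is a contradiction.

\emph{Step 3: all loops come to rest.} The final candidate need not be $\pi_*$. Whichever it is, \eqref{eq:test} shows that $m,\chi,u$ decay exponentially. If $\varepsilon=0$, then $u\equiv0$, and $m\equiv0$ because unforced solutions are analytic in time.

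In either case $X$ is bounded, by Lemma~\ref{lem:E}. Eventually $(X,\chi)$ solves an autonomous polynomial equation, so its derivatives of every order are bounded as well. Landau's inequality
\[
\sup_{[t,\infty)}|\dot f|^2\le4\sup_{[t,\infty)}|f|\,\sup_{[t,\infty)}|\ddot f|
\]
then shows that $\dot x_i$ decays exponentially whenever $x_i$ does.

In case (b), it follows that $x$ and $y=\dot x/p+Mx$ decay exponentially. In case (a), suppose that $x_1,\ldots,x_i$ do. Then so does $\dot y_i+y_i$, by \eqref{eq:sys}, and hence so does $y_i$. If $i<N$, the identity
\[
\gamma_ix_{i+1}=\dot x_i/p-y_i+M_{ii}x_i-\gamma_{i-1}x_{i-1}\qquad(\gamma_0=0)
\]
passes the decay to $x_{i+1}$. By induction, $w$ decays exponentially. In both cases the $z$-equation gives the same conclusion for $z$.

\emph{Step 4: stability.} Write $m=|C_ow|$. The pair $(C_o,A)$ is observable, by Lemma~\ref{lem:lin} in case (a) and because $y=\dot x/p+Mx$ in case (b). After decreasing $r$, the following estimates hold as long as $|z|\le r$:
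\begin{equation}\label{eq:obs}
|w(0)|\le C\max_{[0,1]}m,\qquad |w(t)|\le C\Big(|w(0)|+\sup_{[0,t]}(m+|u|)\Big).
\end{equation}
The first follows from observability and from $w(t)=e^{At}w(0)+O(r|w(0)|)$ on $[0,1]$. For the second, choose $K_o$ with $A-K_oC_o$ Hurwitz, and write \eqref{eq:w} as
\[
\dot w=(A-K_oC_o)w+K_oC_ow+Bu+O(r|w|).
\]

Let $n_*$ be the first index with $\pi_{n_*}=\pi_*$. If $X(0)$ is small, then $|z|<r$ on $[0,1]$, $\varepsilon\le C|X(0)|<1/n_*$, and $|w(0)|\le C\varepsilon$. If $\varepsilon=0$, then $w\equiv0$ and $|z|$ is nonincreasing, so we may assume $\varepsilon>0$. The first $n_*$ stages then contain no pause or burst.

Consider the maximal time interval on which $|z|<r$. The $\delta_n$ increase with $n$, so before stage $n_*$ we have $m+|\chi|\le\delta_{n_*-1}=\varepsilon^{1/n_*}$. Only a fixed finite list of compensators is involved, so $|u|\le C\varepsilon^{1/n_*}$. By \eqref{eq:obs}, also $|w|\le C\varepsilon^{1/n_*}$. If stage $n_*$ is reached, \eqref{eq:good} gives
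\[
|w|+|\chi|\le C\varepsilon^{1/n_*}e^{-\nu(t-t_{n_*})}<\delta_{n_*}e^{-\nu(t-t_{n_*})}
\]
for small $\varepsilon$. So this stage is not left. By \eqref{eq:z}, $|z|\le|z(0)|+C\varepsilon^{2/n_*}\le r/2$, and the interval is all of $[0,\infty)$. We conclude that $|X|+|\chi|+|u|\le C|X(0)|^{1/n_*}$ for all time.
\end{proof}

\section{Control Amplitude for Long Tandems}\label{sec:cost}
Controlling a linear network from few nodes can require exponentially large energy \cite{PZB}. We show that the same order of growth governs the global nonlinear problem for a known tandem.

\subsection{Stopping All Flows in Finite Time}
\begin{theorem}\label{thm:upper}
Consider a tandem satisfying \eqref{eq:Lambda} and $R_i,\gamma_i,\eta_i\ge1/\Lambda$. For every initial state there is a piecewise continuous input with $|u|\le e^{CN}$ such that
\[
x(t)=y(t)=0,\quad u(t)=0\qquad\text{for all }t\ge C\big(N+\log(1+|X(0)|)\big).
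\]
The constant $C$ depends only on $\Lambda$.
\end{theorem}
\begin{proof}
\emph{Step 1: quantitative controllability.} Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. We claim that each $d\in\mathbb R^{2N}$ can be written as
\begin{equation}\label{eq:poly}
d=P_d(A)B,\qquad \deg P_d\le4N,\qquad\|P_d\|_1\le e^{CN}|d|,
\end{equation}
with $P_d$ linear in $d$. Put $S=A+I$. Since $S(x,y)=((I-pM)x+py,\ R\circ x)$, we have $\|S\|,\|S^{-1}\|\le C$. Let $\mathsf x_i,\mathsf y_i$ be the coordinate vectors of $\mathbb R^{2N}$, so that $B=\mathsf y_1$. Direct calculation gives
\[
p\,\mathsf x_i=S\mathsf y_i,\qquad
p\gamma_i\mathsf y_{i+1}=\big(S+(pM_{ii}-1)I-pR_iS^{-1}\big)\mathsf y_i-p\gamma_{i-1}\mathsf y_{i-1}.
\]
By induction, each coordinate vector equals $S^{-N}P(S)B$ with $\deg P\le2N$ and $\|P\|_1\le e^{CN}$.

It remains to write $S^{-N}$ as a polynomial in $S$. Let $\Delta(s)=\det(I-sS^{-1})$, so that $\Delta(S)=0$ and $\|\Delta\|_1\le e^{CN}$. The coefficient of $s^k$ in $1/\Delta$ has modulus at most $\binom{2N+k-1}{k}\|S^{-1}\|^k$. Hence the Taylor polynomial $\Theta$ of $1/\Delta$ of order $N-1$ has $\|\Theta\|_1\le e^{CN}$. The polynomial $P_0=(1-\Delta\Theta)/s^N$ has degree less than $2N$ and norm at most $e^{CN}$, and $P_0(S)=S^{-N}$. Expanding in powers of $A$ and extending by linearity proves \eqref{eq:poly}.

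\emph{Step 2: inputs for the linear system.} Choose $\delta=\delta(\Lambda)>0$ so that $U=\delta^{-1}\int_0^\delta e^{-At}dt$ satisfies $\|U-I\|\le1/2$. Let $n=4N+2$, and let $\sigma$ be the $n$-fold convolution of the uniform probability density on $[0,\delta]$. Then $\sigma\in C^{4N}(\mathbb R)$ is supported in $[0,n\delta]$. For $k\le4N$,
\[
|\sigma^{(k)}|\le\delta^{-1}(2/\delta)^k,\qquad\int_0^{n\delta}e^{-At}\sigma^{(k)}(t)\,dt=A^kU^n .
\]
Thus the input $u_d=P_{U^{-n}d}\big(\tfrac{d}{dt}\big)\sigma$ is linear in $d$ and satisfies
\[
\int_0^{n\delta}e^{-At}Bu_d(t)\,dt=d,\qquad|u_d|\le e^{CN}|d| .
\]

\emph{Step 3: the nonlinear correction.} Let $|X(0)|\le r$ and $|d|\le2r$, and apply $u_d$ to \eqref{eq:sys}. By \eqref{eq:w},
\[
e^{-An\delta}w(n\delta)=w(0)+d-\mathcal N(d),\qquad
\mathcal N(d)=\int_0^{n\delta}e^{-At}\begin{pmatrix}0\\z\circ x\end{pmatrix}dt .
\]
While $|X|\le1$, we have $|\dot X|\le C|X|+|u_d|$. Take $r=e^{-C_2N}$ with $C_2$ large. Gronwall's inequality then gives $|X|\le e^{CN}r<1$ on $[0,n\delta]$, and $|\mathcal N(d)|\le e^{CN}r^2\le r$. The continuous map $d\mapsto\mathcal N(d)-w(0)$ sends the closed ball of radius $2r$ into itself. By Brouwer's theorem it has a fixed point, and for this $d$ we get $w(n\delta)=0$. With $u=0$ afterwards, $w$ stays zero.

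\emph{Step 4: arbitrary initial states.} The rows of $Tg=e_1$ give $g_{i+1}\ge\eta_ig_i/T_{i+1,i+1}$, so $g_*\ge\Lambda^{-2N}$. By Lemma~\ref{lem:E}, the unforced solution satisfies $|X|\le C\sqrt N$ after a time $C\log(2+|X(0)|)$. Then apply Theorem~\ref{thm:burst} with $L=e^{C_3N}$ and $C_3$ large. This brings the state into the ball of radius $r$ in time at most $CN$, with $|u|\le e^{CN}$. Step 3 completes the proof.
\end{proof}

\subsection{An Exponential Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $p>0$ and $1<R_*\le\bar R$ with $(p-2)R_*<p(p+4)$. There is $\varepsilon_0>0$, depending only on $p,R_*,\bar R$, with the following property. Consider any tandem with $N\ge2$ and
\[
R_i\le\bar R,\qquad R_N=R_*,\qquad\gamma_i,\eta_i\le1,\qquad\gamma_{N-1},\eta_{N-1}\le\varepsilon_0 .
\]
Start loop $N$ at $X_*=(\sqrt{R_*-1},\sqrt{R_*-1},R_*-1)$ and the other loops at zero. Then every input with $|u|\le2^{N/2}$ leaves $x_N(t)\ge\frac12\sqrt{R_*-1}$ for all $t\ge0$.
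\end{theorem}
\begin{proof}
Constants here depend only on $p,R_*,\bar R$. Let $\beta_i=2^{i-N}$. Since $(f_i-f_{i+1})(f_i-2f_{i+1})\ge-f_i^2/8$ and $\gamma_i\le1$, every $f\in\mathbb R^N$ satisfies
\[
\sum_i\beta_if_i(Mf)_i\ge\frac78\sum_i\beta_if_i^2 .
\]
The same holds for $T$. Put
\[
E_\beta=\sum_i\beta_i\big(x_i^2/p+y_i^2+(z_i-\hat R_i)^2\big).
\]
The cancellation in Lemma~\ref{lem:E} occurs within each loop. Using $|(T\hat R)_i|\le C$ and $\sum_i\beta_i\le2$, we find
\[
\dot E_\beta\le-cE_\beta+C+\beta_1u^2 .
\]
Now $\beta_1u^2\le2$ and $E_\beta(0)\le C$, so the states of loops $N-1$ and $N$ are bounded by $C$ for all time. Loop $N$ therefore obeys the single-loop equations with a perturbation of size at most $C\varepsilon_0$.

The point $X_*$ is an equilibrium of the single-loop equations, with characteristic polynomial
\[
s^3+(p+2)s^2+(p+R_*)s+2p(R_*-1).
\]
This polynomial is Hurwitz under the stated condition. A local quadratic Lyapunov function shows that, for small $\varepsilon_0$, loop $N$ remains within $\frac12\sqrt{R_*-1}$ of $X_*$.
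\end{proof}

For sufficiently large fixed $\Lambda$, the class in Theorem~\ref{thm:upper} contains such tandems of every length $N\ge2$. The least amplitude that suffices for all tandems and all initial states in that class is therefore $e^{\Theta(N)}$.

\section{Conclusions}\label{sec:concl}
One actuator and one flow sensor in an end loop globally stabilize a thermosyphon tandem with any positive linear couplings, and the controller needs no knowledge of the parameters or the length. The reason is that an oscillation in one loop stratifies every loop thermally connected to it. On a general thermally connected network, this leaves the linear condition \eqref{eq:H} as the only obstruction to global and locally exponential stabilization.

These are existence results, and we have not optimized the transients or simulated the controllers. The amplitude bound of Theorem~\ref{thm:upper} uses a known model and initial state, and it does not apply to the search in Theorem~\ref{thm:main}. That search assumes noise-free measurements and allows compensators of unbounded order. The lower bound uses a last loop with stable steady convection, so smaller inputs may suffice when all loops are chaotic. Zero, negative and nonlinear thermal couplings, which \cite{DW} handles with an actuator in every loop, are not covered here.

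\end{document}
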